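# Random and Worst-Case Noise in Closed-Loop Diagnosis

Claude

*Autonomous unpublished manuscript*

**A Sharp Equivalence at Every Horizon, without Repeatable Tests**

## Abstract

Active diagnosis has a probabilistic theory, which minimizes error under random noise, and a guaranteed theory, which demands correctness under every disturbance of bounded energy. We prove that their optimal closed-loop values determine each other up to a constant that depends only on the number of hypotheses.

Consider $n$ deterministic plants with arbitrary dynamics and an arbitrary rule for legal test sequences. Let $\delta(\sigma)$ be the minimax error under Gaussian sensor noise of standard deviation $\sigma$. Let $R$ be the largest Euclidean disturbance radius against which some policy never errs. Then $\sigma\mapsto\sigma\Phi^{-1}(1-\delta(\sigma))$ is Lipschitz with constant $\Phi^{-1}(1-1/n)$, and its limit at zero is $R$. The constant is optimal for every $n$. It involves neither the horizon, the sensor dimension, nor the dynamics.

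The proof rests on an Ehrhard-type comparison for several hypotheses at once. An explicit causal filter converts any guaranteed policy into a stochastic one with the resulting error bound, even in the presence of convex model error. A companion theorem treats finite alphabets through an oracle that may misreport observation laws at a price.

**Status.** The results are proved below using textbook stochastic calculus [17]. None relies on simulation.

## 1 Reliable diagnosis without repetition

A motor is pulsed to learn whether its polarity has reversed, and the reading is ambiguous. The usual remedy is to pulse again and average. By then, however, the shaft is turning, the winding is warm, and the battery is lower. The second pulse is a different experiment, if it is permitted at all.

The draft *Causal Self-Diagnosis with Noisy Tests* [4] reduces noisy diagnosis under irreversible access to a deterministic oracle tree. That reduction needs tests whose laws never change and which can be repeated without limit. Section 14 of the draft shows that its own motor model violates both conditions, and observes that a model with motion and resources needs a new result. The underlying question is whether any deterministic problem still governs noisy diagnosis when averaging is unavailable.

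One does. Let an adversary alter the readings, subject to a bound on the total squared alteration, and let $R^2$ be the largest budget that the controller can withstand. With $c_n=\Phi^{-1}(1-1/n)\le\sqrt{2\log n}$, we prove

$$
\Phi\!\left(-\frac R\sigma-c_n\right)\;\le\;\delta(\sigma)\;\le\;\Phi\!\left(-\frac R\sigma+c_n\right).
\tag{1}
$$

This does not follow by treating noise as a bounded disturbance. Over $N$ scalar readings, Gaussian noise has energy about $N\sigma^2$. Yet (1) shows that tolerance of a total energy of order $\sigma^2\log(n/\delta)$ suffices for error $\delta$, however large $N$ is.

Inequality (1) is the endpoint of a stronger statement, Theorem 5.2, which compares the optimal errors at any two noise levels. In that theorem, guaranteed diagnosis is the case of noise level zero.

## 2 Earlier work and scope of the novelty claim

Probabilistic and set-based input design are surveyed as separate approaches by Heirung and Mesbah [10]. Guaranteed diagnosis is developed for energy-bounded uncertainty by Campbell and Nikoukhah [3], and for zonotopes by Scott et al. [18].

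Links between stochastic control and deterministic games are classical. Jacobson [11] gave an exact one for linear systems with exponential-quadratic cost. James, Baras and Elliott [12] obtained partially observed games as small-noise limits at a fixed horizon. Berlekamp [1] studied feedback coding through games against a liar.

For a fixed set of hypotheses and stationary, unrestricted tests, Nitinawarat, Atia and Veeravalli [16] bounded the fixed-budget error exponent. Komiyama, Tsuchiya and Honda [13] characterized it, and Vijayan [21] identified it with the value of a differential game. These are the closest results on the optimal value. They concern first-order asymptotics, and their policies use repeated sampling.

Exact Gaussian results exist for two hypotheses. Two convex hypotheses without feedback are treated in [7]. For two simple hypotheses, (1) follows from fully adaptive composition of Gaussian differential privacy [14, 19]. With a union bound, that theorem can also be used to obtain the lower bound in (1). Tillich and Zémor [20] used isoperimetry to control the error of a fixed code as the noise varies.

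The proofs borrow four ideas.

- Applying $\Phi^{-1}$ to a heat flow is Borell's method [2] for Ehrhard's inequality [5]. Steering that flow by a drift comes from van Handel's game [8].
- Choosing a forecast so that a sum of test martingales cannot grow is defensive forecasting [22]. Related potentials appear in online aggregation [23] and continuous-time prediction [9].
- Placing an online estimator in front of a decision rule is the pattern of [6].
- Section 7 uses the Augustin mean [15].

To our knowledge, the comparison between noise levels, the two-sided bound (1) with its optimal constant for $n\ge3$, and the horizon-free bounds of Sections 6 and 7 are new. We know of no earlier form of Theorem 4.2 even for a single reading.

## 3 A stateful diagnostic contract

Let $H$ be a set of $n\ge2$ hypotheses, $\mathcal E$ a finite test library, and $\mathcal D$ a finite set of reports. The legal test sequences form a nonempty, finite, prefix-closed set $\mathcal W\subseteq\mathcal E^*$, whose longest word has length $N$. Write $w_t$ for the prefix of $w$ of length $t$.

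Each hypothesis assigns an arbitrary nominal reading $\mu_h(w)\in\mathbb R^q$ to each nonempty $w\in\mathcal W$. When the executed tests form the word $w_t$, the controller observes

$$
y_t=\mu_h(w_t)+\sigma\xi_t,
\tag{2}
$$

where the $\xi_t$ are independent standard Gaussian vectors.

A policy selects legal tests and eventually stops with a report. It is Borel measurable and may use private randomness. Its outcome is the pair $(w,d)$ of executed word and report.

Under $h$, the acceptable outcomes form a set $A_h\subseteq\mathcal W\times\mathcal D$. To exclude trivial cases, assume that each $A_h$ is nonempty and that $\bigcap_hA_h=\varnothing$. Reporting a nonconstant label $\ell$ corresponds to $A_h=\{(w,d):d=\ell(h)\}$. Because $A_h$ may depend on $w$, it can also require that plant $h$ was left undamaged or brought to a target state.

Every deterministic plant whose initial state is specified by $h$ fits (2). Motion, heat and wear enter through $\mu_h$. Batteries and latches enter through $\mathcal W$.

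Correlated noise is also covered when it is the same under all hypotheses. Suppose the stacked noise along $w$ is $\sigma L(w)\xi$, with $L(w)$ invertible, block lower triangular, and consistent under prefixes. Multiplication by $L(w)^{-1}$ is causal and restores (2). This includes the persistent Gaussian offset of [4, §14.2].

**Definition 3.1.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put

$$
\delta(\sigma)=\inf_{\text{policies}}\max_h\mathbb P_h\{(w,d)\notin A_h\},
\qquad
\rho(\sigma)=\sigma\,\Phi^{-1}(1-\delta(\sigma)).
$$

A deterministic policy *tolerates radius* $r\ge0$ if, for every sequence of readings and every $h$,

$$
\sum_{t\le|w|}|y_t-\mu_h(w_t)|^2<r^2\quad\Longrightarrow\quad(w,d)\in A_h.
$$

The *guaranteed radius* $R$ is the supremum of the tolerated radii.

Guessing a hypothesis uniformly and acting as if it were true gives $\delta(\sigma)\le1-1/n$.

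## 4 What a change of noise level permits

Fix distinct noise levels $\sigma,\tau>0$. We are given a policy for level $\tau$ and seek one for level $\sigma$. Put

$$
\lambda=\tau/\sigma,\qquad \kappa=|1-\lambda|,\qquad
T(s,p)=\Phi\big(\lambda\Phi^{-1}(s)+\kappa\Phi^{-1}(p)\big),
$$

for $s\in[0,1]$ and $p\in(0,1)$. Thus $T(0,p)=0$ and $T(1,p)=1$. On vectors, $T$ acts coordinatewise. Let

$$
\mathcal P=\Big\{p\in(0,1)^H:\ \sum_hp_h<1\Big\}.
$$

We will feed the given policy artificial readings while redistributing a weight vector $p\in\mathcal P$ among the hypotheses. If $s_h$ is that policy's current chance of success under $h$, then $T(s_h,p_h)$ will be almost a submartingale under $h$, for all $h$ at once. At termination $s_h$ is zero or one, and the weights drop out.

### 4.1 Artificial readings

**Lemma 4.1 (Tracking).** *Let $I$ be $[0,1]$ or $[0,\infty)$. Under hypothesis $h$, let $Y_t=\mu_ht+B_t$, where $\mu_h\in\mathbb R^q$ and $B$ is standard Brownian motion. Let $F_h:I\times\mathbb R^q\to(0,1)$ be smooth, bounded away from $0$ and $1$, with bounded first and second derivatives. Fix $x_0\in\mathbb R^q$ and $p\in\mathcal P$.*

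*There is $\gamma>0$ such that the following holds for all sufficiently large $M$. One can compute causally from $Y$, without knowing $h$, continuous processes $X_t\in\mathbb R^q$ and $p(t)\in\mathcal P$, started at $x_0$ and $p$, with these properties.*

*(i) $dX=\lambda\,dY+m\,dt$ with $|m|\le M$, and $\sum_hp_h(t)$ is constant.*

*(ii) Let $\zeta$ be an $I$-valued stopping time with $\mathbb E_h\zeta<\infty$. If*

$$
\partial_tF_h+\mu_h\cdot\nabla F_h+\tfrac12\lambda^2\Delta F_h=0
\tag{3}
$$

*holds at $(t,X_t)$ for all $t<\zeta$, then*

$$
\mathbb E_h\,T\big(F_h(\zeta,X_\zeta),p_h(\zeta)\big)\ \ge\ T\big(F_h(0,x_0),p_h\big)-e^{-\gamma M^2}\,\mathbb E_h\zeta .
$$

*Proof.* Define the following functions of $(t,x,v)\in I\times\mathbb R^q\times\mathbb R^H$:

$$
u_h=\Phi^{-1}(F_h),\qquad a_h=\lambda\nabla u_h,\qquad
\bar a=\frac{\sum_g\varphi(v_g)a_g}{\sum_g\varphi(v_g)},\qquad
m=\frac{M\bar a}{\sqrt{|\bar a|^2+e^{-2M^2}}}.
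$$

The functions $u_h$, $a_h$ and $\bar a$ are bounded independently of $M$. Starting from $X_0=x_0$ and $v_h(0)=\Phi^{-1}(p_h)$, solve

$$
dX=\lambda\,dY+m\,dt,\qquad
dv_h=\frac1\kappa(a_h-\bar a)\cdot(dY-dX)+\frac12v_h|a_h-\bar a|^2dt.
\tag{4}
$$

The coefficients are locally Lipschitz and have linear growth, so there is a unique nonexplosive strong solution. The laws of $Y$ are mutually absolutely continuous on bounded time intervals. One functional of $Y$ therefore solves (4) under every hypothesis.

Put $p_h(t)=\Phi(v_h(t))$. Since $dY-dX=(1-\lambda)dY-m\,dt$, we have $d\langle v_h\rangle=|a_h-\bar a|^2dt$. Itô's formula gives

$$
dp_h=\kappa^{-1}\varphi(v_h)(a_h-\bar a)\cdot(dY-dX).
$$

These differentials sum to zero by the definition of $\bar a$. This proves (i).

For (ii), work under $h$ before time $\zeta$, and omit the subscript $h$. By (3), $dF=\nabla F\cdot(dX-\mu\,dt)$. Hence

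$$
\lambda\,du=a\cdot(dX-\mu\,dt)+\tfrac12\lambda u|a|^2dt.
$$

Let $z=\lambda u+\kappa v$, so that $\Phi(z)=T(F,p(t))$. Adding $\kappa\,dv$ from (4) and substituting $dY=\mu\,dt+dB$ gives

$$
dz=\big(a-(1-\lambda)\bar a\big)\cdot dB
+\Big(\bar a\cdot m-(1-\lambda)\bar a\cdot\mu+\tfrac12\lambda u|a|^2+\tfrac12\kappa v|a-\bar a|^2\Big)dt.
$$

The drift of $\Phi(z)$ is therefore $\varphi(z)(\bar a\cdot m+\Gamma)$, where

$$
\Gamma=-(1-\lambda)\bar a\cdot\mu
+\tfrac12\kappa v\big(|a-\bar a|^2-|a|^2\big)
+\tfrac12z\big(|a|^2-|a-(1-\lambda)\bar a|^2\big).
$$

Since $\kappa v=z-\lambda u$ and $u,a,\bar a$ are bounded,

$$
|\Gamma|\le C(1+|z|)\,|\bar a|
$$

with $C$ independent of $M$. The vector $\bar a$ is the same for all hypotheses, so a single drift can compensate for all these terms. Indeed, $\bar a\cdot m\ge M|\bar a|-Me^{-M^2}$, and the drift of $\Phi(z)$ is at least

$$
\varphi(z)\big(M-C(1+|z|)\big)|\bar a|-Me^{-M^2}.
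$$

The first term is negative only when $|z|>M/C-1$, where $\varphi(z)(1+|z|)$ is exponentially small in $M^2$. The drift is thus at least $-e^{-\gamma M^2}$ for some $\gamma>0$ and all large $M$. The martingale part of $\Phi(z)$ has a bounded integrand and $\mathbb E_h\zeta<\infty$, so optional stopping proves (ii). □

### 4.2 Attainable success vectors

A policy's *success vector* is $(\mathbb P_h(A_h))_{h\in H}$. For $w\in\mathcal W$, consider policies that start after $w$ has been executed. Let $S_\sigma(w)$ be the closure of the set of vectors in $[0,1]^H$ dominated by their success vectors at level $\sigma$. This set is compact and downward closed. Private randomization makes it convex.

**Theorem 4.2 (Transfer between noise levels).** *For every $w\in\mathcal W$,*

$$
s\in S_\tau(w),\quad p\in\mathcal P\quad\Longrightarrow\quad T(s,p)\in S_\sigma(w).
$$

*Proof.* Rescale the readings so that $\sigma=1$ and $\tau=\lambda$. Define

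$$
G(w)=\{s\in[0,1]^H:\ T(s,p)\in S_\sigma(w)\text{ for all }p\in\mathcal P\}.
$$

This set is closed and downward closed. We must show that it contains $S_\tau(w)$.

*Truncation.* For small $\eta>0$, write $s^\eta=\eta+(1-2\eta)s$. For each $\bar p<1$ there is a function $\omega(\eta)$, tending to zero with $\eta$, such that

$$
T(s^\eta,p')\le T(s,p')+\omega(\eta)\qquad(0\le s\le1,\ 0<p'\le\bar p).
\tag{5}
$$

For $s\ge1/2$ this holds because $s^\eta\le s$. For $s\le1/2$ it holds because $T$ extends continuously to $[0,1/2]\times[0,\bar p]$. We use (5) with $\bar p=\sum_hp_h$, which Lemma 4.1 preserves.

*Convexity of $G(w)$.* Let $s(0),s(1)\in G(w)$ and put $s(x)=(1-x)s(0)+xs(1)$. Fix $x_0\in(0,1)$ and $p\in\mathcal P$.

Apply Lemma 4.1 in dimension one, with all $\mu_h=0$ and $F_h(t,x)=s_h(x)^\eta$ for $x\in[0,1]$. Extend $F_h$ to $\mathbb R$ so that the hypotheses of the lemma hold. Equation (3) holds on $(0,1)$ because $F_h$ is affine there.

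Let $\zeta$ be the exit time of $X$ from $(0,1)$, and put $\theta=2(M+1)/\lambda^2$. Before $\zeta$, the process $e^{\theta X}$ has drift

$$
\theta e^{\theta X}\big(m+\theta\lambda^2/2\big)\ge\theta .
$$

Hence $\mathbb E\zeta\le e^\theta/\theta$, and so $e^{-\gamma M^2}\mathbb E\zeta\to0$ as $M\to\infty$.

The random vector $T(s(X_\zeta),p(\zeta))$ lies in $S_\sigma(w)$, and its law does not depend on $h$. Its expectation lies in $S_\sigma(w)$ by convexity. By the lemma and (5), that expectation is coordinatewise at least

$$
T(s(x_0)^\eta,p)-e^{-\gamma M^2}\mathbb E\zeta-\omega(\eta).
$$

Let $M\to\infty$ and then $\eta\to0$. This gives $T(s(x_0),p)\in S_\sigma(w)$, so $G(w)$ is convex.

*Backward induction.* Assume $S_\tau(we)\subseteq G(we)$ for every legal extension $we$. Every policy is a finite mixture of policies with a fixed first move. By convexity it suffices to treat those.

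A policy that stops at once with a fixed report has a success vector in $\{0,1\}^H$. This vector is attainable at every noise level and is fixed by $T(\cdot,p)$. It therefore lies in $G(w)$.

Now suppose the first move is test $e$, and write $\mu_h=\mu_h(we)$. The success vector at level $\tau$ has coordinates

$$
s_h=\mathbb Ef_h(\mu_h+\lambda\xi),
$$

where $f(x)\in S_\tau(we)$ is the success vector of the continuation after reading $x$. Convolution with a narrow Gaussian makes $f$ smooth with bounded derivatives. It keeps the values of $f$ in the closed convex set $S_\tau(we)$, and changes $s$ arbitrarily little. Since $G(w)$ is closed, we may assume this has been done. Put

$$
F_h(t,x)=\mathbb E\,f_h^\eta\big(x+(1-t)\mu_h+\lambda\sqrt{1-t}\,\xi\big),\qquad 0\le t\le1 .
$$

Then (3) holds everywhere, $F_h(1,\cdot)=f_h^\eta$, and $F_h(0,0)=s_h^\eta$.

Fix $p\in\mathcal P$ and $\varepsilon>0$. At level $\sigma$, execute $e$ and obtain the reading $y$. Using a private Brownian motion $\widetilde B$, set

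$$
Y_t=ty+\widetilde B_t-t\widetilde B_1,\qquad 0\le t\le 1.
\tag{6}
$$

Under $h$ this is Brownian motion with drift $\mu_h$. Run Lemma 4.1 from $x_0=0$ until $\zeta=1$.

By the induction hypothesis, $T(f(X_1),p(1))\in S_\sigma(we)$. By compactness, there is a finite list of continuation policies such that every point of $S_\sigma(we)$ is dominated within $\varepsilon$ by the success vector of one of them. Continue with the first policy in the list that does so for $T(f(X_1),p(1))$.

Under $h$, the resulting success probability is at least

$$
\mathbb E_hT\big(f_h(X_1),p_h(1)\big)-\varepsilon
\ \ge\ T(s_h^\eta,p_h)-e^{-\gamma M^2}-\omega(\eta)-\varepsilon .
$$

Let $M\to\infty$ and then $\eta,\varepsilon\to0$. We obtain $s\in G(w)$. □

Continuous time is internal to the controller's computation. Each step of the construction executes one legal test and takes one reading.

## 5 Zero noise: a game characterization

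Let $x_h\ge0$ record the disturbance energy needed to explain the readings so far under $h$. Define

$$
V(w,x)=\max\Big\{\max_{d\in\mathcal D}\ \min_{h:(w,d)\notin A_h}x_h,\ \
\max_{e:\,we\in\mathcal W}\ \min_{y\in\mathbb R^q}V\big(we,(x_h+|y-\mu_h(we)|^2)_h\big)\Big\}.
\tag{7}
$$

The second term is omitted when no test is legal. By backward induction, $V(w,\cdot)$ is finite, is $1$-Lipschitz in the maximum norm, and is at least $\min_hx_h$. The minimum over $y$ is therefore attained.

**Lemma 5.1 (Optimal policy and fictitious plant).** *We have $R^2=V(\varnothing,0)$, and some policy tolerates radius $R$. There are also readings $\nu(w)$, depending only on the word $w$, such that every outcome $(w,d)$ admits a hypothesis $h$ with*

$$
(w,d)\notin A_h,\qquad\sum_{t\le|w|}|\nu(w_t)-\mu_h(w_t)|^2\le R^2.
\tag{8}
$$

*Proof.* Let the controller choose the first maximizing move in (7). This rule is Borel, and $V$ never decreases along its play. When it stops, every $h$ with $(w,d)\notin A_h$ has $x_h\ge V(\varnothing,0)$. The rule thus tolerates radius $\sqrt{V(\varnothing,0)}$.

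Conversely, define $\nu$ by induction on word length. Let $x(w)$ be the energy vector produced by $\nu$ along $w$, and let $\nu(we)$ minimize the expression in (7) at $(w,x(w))$. Then $V(w,x(w))\le V(\varnothing,0)$ for all $w$. The stopping term of (7) gives (8) with $V(\varnothing,0)$ in place of $R^2$. Supplying these readings shows that no policy tolerates a larger radius. □

**Theorem 5.2 (Random and worst-case noise).** *Set $\rho(0)=R$. Then*

$$
|\rho(\sigma)-\rho(\tau)|\le\Phi^{-1}(1-1/n)\,|\sigma-\tau|\qquad(\sigma,\tau\ge0).
\tag{9}
$$

*In particular, (1) holds for every $\sigma>0$.*

*Proof.* We first identify the limit at zero, using estimates that may depend on the horizon. Let $\xi\in\mathbb R^{Nq}$ collect all the noise vectors. The policy of Lemma 5.1 gives

$$
\delta(\sigma)\le\mathbb P\{\sigma|\xi|\ge R\}.
\tag{10}
$$

For a lower bound, run an arbitrary policy on the readings $\nu(w_t)+\sigma\xi_t$, and call the resulting law $\mathbb Q$. Choose $L$ with $\mathbb P\{|\xi|\le L\}\ge1/2$. For some $h$, the event that (8) holds and $|\xi|\le L$ has $\mathbb Q$-probability at least $1/(2n)$.

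The likelihood ratio of the transcript is

$$
\frac{d\mathbb P_h}{d\mathbb Q}
=\exp\sum_{t\le|w|}\left(\frac{(\mu_h-\nu)(w_t)\cdot\xi_t}{\sigma}-\frac{|(\mu_h-\nu)(w_t)|^2}{2\sigma^2}\right).
$$

Bounding it from below on that event by Cauchy–Schwarz gives

$$
\delta(\sigma)\ge\frac1{2n}\exp\left(-\frac{R^2}{2\sigma^2}-\frac{RL}\sigma\right).
\tag{11}
$$

In particular $\rho$ is finite.

If $R>0$, then (10) and (11) give $2\sigma^2\log(1/\delta(\sigma))\to R^2$ as $\sigma\to0$. Since $\Phi^{-1}(1-\delta)\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$, it follows that $\rho(\sigma)\to R$. If $R=0$, then $1/(2n)\le\delta(\sigma)\le1-1/n$, and again $\rho(\sigma)\to R$.

Now let $\sigma,\tau>0$ be distinct. The constant vector with entries $1-\delta(\tau)$ belongs to $S_\tau(\varnothing)$. Apply Theorem 4.2 and let every $p_h$ increase to $1/n$. This yields

$$
\Phi^{-1}(1-\delta(\sigma))\ge\frac\tau\sigma\,\Phi^{-1}(1-\delta(\tau))-\Big|1-\frac\tau\sigma\Big|\,c_n .
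$$

Multiply by $\sigma$, and then exchange the roles of $\sigma$ and $\tau$. This proves (9) for positive levels. Continuity at zero gives the remaining case. □

The limit identifies $\rho(0)$ separately for each plant. The Lipschitz bound then removes all dependence on the plant from the rate of convergence.

**Corollary 5.3 (Reliable acquisition).** *Let $\mathcal W$ be any nonempty prefix-closed language, possibly infinite, and let $\ell$ be a nonconstant label. Let $R_N$ and $\delta_N(\sigma)$ refer to words of length at most $N$. The label can be acquired with arbitrarily small error by finite policies if and only if $R_N\to\infty$. In that case*

$$
\log\frac1{\delta_N(\sigma)}=\frac{R_N^2}{2\sigma^2}+O(R_N),
$$

*with an implied constant depending only on $n$ and $\sigma$.*

*Proof.* The radii $R_N$ are nondecreasing. Apply (1) to each truncation and use $\log\Phi(-z)=-z^2/2+O(\log z)$ as $z\to\infty$. □

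Feasibility is thus independent of the noise level. The corollary needs no stationarity, and $R_N$ may grow at any rate.

**Example 5.4 (A latch with a battery).** Take the four-state latch of [4, §5.3], with Gaussian readings and at most $N\ge3$ of them. The state is $(b,c)\in\{0,1\}^2$ and the target is $c$. Test $g$ has mean $b$. Test $e_i$ has mean $c$ if $b=i$ and mean zero otherwise. Using either $e_i$ blocks the other. We claim that

$$
3(N-2)/16\le R^2\le3N/16 .
$$

For the lower bound, put $r^2=3(N-2)/16$. Read $g$ until some value of $b$ has energy at least $r^2$, and suppose this takes $k$ readings. By the triangle inequality, the other value $i$ has energy $x\ge(\sqrt{k-1}-r)_+^2$. If $x\ge r^2$, any report will do. Otherwise read $e_i$ another $\lceil4(r^2-x)\rceil$ times and report the nearer value of $c$. This tolerates radius $r$, and the number of readings is at most

$$
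2+\max_{s\ge0}\big\{s^2+4r^2-4(s-r)_+^2\big\}=2+16r^2/3=N.
$$

For the upper bound, let the adversary answer $g$ with $1/4$.

- If $e_0$ is never used, answer $e_1$ with zero. Both states with $b=0$ have energy at most $N/16$.
- If $e_0$ is first used after $k\ge N/3$ readings, answer it with $1/2$. Both states with $b=0$ have energy at most $k/16+(N-k)/4\le3N/16$.
- If $e_0$ is first used after $k<N/3$ readings, answer from then on as if $b=1$. Both states with $b=1$ have energy $9k/16<3N/16$.

This proves the claim. The optimal error is therefore $\Phi(-z)$, with $z$ within $0.675+O(1/(\sigma\sqrt N))$ of $\sqrt{3N}/(4\sigma)$.

## 6 Bounded model error and an explicit filter

Nominal readings are seldom known exactly. The perturbation bound of [4, §12.2] deteriorates with the horizon. Here we allow a bounded error at every step and keep the constant in (1).

Replace each $\mu_h(w)$ by a nonempty compact convex set $C_h(w)\subseteq\mathbb R^q$. Under $h$, the mean of reading $t$ may be any point of $C_h(w_t)$, chosen measurably from the tests and the earlier readings. Let $\delta(\sigma)$ include the worst case over these choices.

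Define $R$ with $\operatorname{dist}(y_t,C_h(w_t))$ in place of $|y_t-\mu_h(w_t)|$. Recursion (7) and Lemma 5.1 hold with the same substitution and the same proof.

**Theorem 6.1 (Filtering to bounded energy).** *For every $r,\varepsilon>0$ there is a randomized causal filter, independent of the task and of the rule selecting tests, whose outputs $\widehat y_t$ satisfy*

$$
\mathbb P_h\Big\{\sum_t\operatorname{dist}(\widehat y_t,C_h(w_t))^2\ge r^2\Big\}\le\Phi(c_n-r/\sigma)+\varepsilon
\tag{12}
$$

*for every $h$ and every admissible choice of means. Consequently (1) holds for set-valued plants.*

*Proof.* Take $\sigma=1$. Interpolate each reading as in (6) and concatenate the paths. Under $h$, on the $t$-th unit interval, we then have $dY=\mu\,dt+dB$. Here $\mu\in C_h(w_t)$ is fixed at the start of the interval. Abbreviate $C_h(w_t)$ to $C_h$.

Add an index $0$ with $C_0=\{0\}$. Choose $c>c_n$, and then $\eta_0>0$ such that $\Lambda=n\Phi(-c)+\eta_0<1$. For $\eta>0$, put $b=c\sqrt{r^2+\eta}$ and

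$$
\Psi_h(x,a)=\Phi\!\left(\frac{x-b}{\sqrt{r^2+\eta-a}}\right)\quad(h\in H),
\qquad
\Psi_0(x,a)=\eta_0e^{x-a/2}.
$$

Each function is positive, has positive derivative in $x$, and satisfies $\partial_a\Psi+\frac12\partial_x^2\Psi=0$.

The filter keeps a pair $(x_j,a_j)$ for each index $j$, initially $(0,0)$. An index $h\in H$ is frozen when $a_h$ reaches $r^2$. Index $0$ is never frozen. Let $m$ minimize

$$
\sum_{j\text{ unfrozen}}\omega_j\operatorname{dist}(m,C_j)^2,\qquad\omega_j=\partial_x\Psi_j(x_j,a_j).
$$

Let $g_j$ be the vector from $m$ to its projection on $C_j$. Stationarity gives $\sum_j\omega_jg_j=0$. For unfrozen indices, solve

$$
dx_j=g_j\cdot(dY-m\,dt),\qquad da_j=|g_j|^2dt.
$$

The term $j=0$ makes the objective strongly convex, so $m$ is unique and locally Lipschitz in the weights. It is bounded because it is a weighted average of its projections. The equations therefore have a strong solution, pieced together at integer times and freezing times.

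Output $\widehat y_t=\int_{t-1}^tm_s\,ds$. By Jensen's inequality, the sum in (12) is less than $r^2$ unless $h$ is frozen. It remains to bound the probability of freezing.

Itô's formula gives

$$
d\sum_j\Psi_j(x_j,a_j)=\sum_{j\text{ unfrozen}}\omega_jg_j\cdot(dY-m\,dt)=0.
$$

The sum on the left stays equal to $\Lambda$. If $h$ is frozen, then $\Psi_h(x_h,r^2)\le\Lambda$, which means

$$
x_h\le b+\sqrt\eta\,\Phi^{-1}(\Lambda).
$$

Under $h$, convexity of $C_h$ gives $g_h\cdot(\mu-m)\ge|g_h|^2$. Hence $x_h\ge a_h+\int g_h\cdot dB$. By the Dambis–Dubins–Schwarz theorem, the integral equals $W(a_h)$ for a standard Brownian motion $W$ on an extension of the probability space. Freezing therefore implies

$$
W(r^2)\le b+\sqrt\eta\,\Phi^{-1}(\Lambda)-r^2 .
$$

As $\eta\to0$, the probability of this event tends to $\Phi(c-r)$. Taking $c$ close to $c_n$ and then $\eta$ small proves (12).

For the upper bound in (1), take $r=R$ and feed $\widehat y_t$ to the policy of Lemma 5.1. If $R=0$, uniform guessing already gives error at most $\Phi(c_n)$.

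For the lower bound, let $\mu_h(w)$ be the projection of $\nu(w)$ on $C_h(w)$. These are admissible means. By (8), the resulting point model has guaranteed radius at most $R$. Apply Theorem 5.2 to it. □

The filter works with any guaranteed policy, optimal or not. A policy certified for radius $r$ can be run unchanged on the filtered readings, and then errs with probability at most $\Phi(c_n-r/\sigma)+\varepsilon$. For point models, $m$ is simply a weighted average of the $n$ nominal readings and the origin.

## 7 Finite alphabets: a law oracle that may lie

The oracle of [4, §6] reveals the observation law of a test. To obtain a finite-horizon counterpart, we let it reveal any law and charge it for the discrepancy.

Let the reading at word $w$ have a strictly positive law $K_h(w)$ on a finite alphabet, conditionally on the entire past. This law may depend arbitrarily on $w$. Let $\delta$ be the minimax error. Write

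$$
D_\alpha(Q\|K)=\frac1{\alpha-1}\log\sum_yQ(y)^\alpha K(y)^{1-\alpha}
$$

for Rényi divergence, and let $D_1$ be relative entropy.

Let $V_\alpha$ be the root value of (7) when the adversary chooses a law $Q$ in place of $y$, and $x_h$ increases by $D_\alpha(Q\|K_h(we))$. These increments are continuous on a compact simplex. The two strategies in the proof of Lemma 5.1 therefore exist here as well.

**Theorem 7.1 (Priced law oracle).** *For $0<\alpha<1<\beta$,*

$$
V_\alpha-\frac{\log n}{1-\alpha}\ \le\ \log\frac1\delta\ \le\ V_\beta+\frac{\beta\log n}{\beta-1}.
\tag{13}
$$

*If every kernel entry is at least $k_0>0$, then*

$$
\Big|\log\frac1\delta-V_1\Big|\le C\big(\sqrt{V_1\log n}+\log n\big),
\tag{14}
$$

*where $C$ depends only on $k_0$.*

*Proof.* For the lower bound in (13), keep weights $Z_h$, initially one, and follow the controller's optimal strategy in the order-$\alpha$ game. Whenever it selects a test, execute that test. Give the strategy, as its answer, a law $Q$ minimizing $\sum_hZ_hD_\alpha(Q\|K_h)$.

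This $Q$ has full support, because $t^\alpha$ has infinite derivative at zero. The Lagrange condition says that

$$
\sum_hZ_h\left(\frac{K_h(y)}{Q(y)}\,e^{D_\alpha(Q\|K_h)}\right)^{1-\alpha}
$$

does not depend on $y$. Averaging over $y\sim Q$ shows that it equals $\sum_hZ_h$. After the actual reading $y$, replace each $Z_h$ by its summand. The total weight remains $n$.

The successive laws $Q$ define a probability $\mathbb Q$ on transcripts. At termination,

$$
\frac{\mathbb P_h(\text{transcript})}{\mathbb Q(\text{transcript})}\,e^{x_h}=Z_h^{1/(1-\alpha)}\le n^{1/(1-\alpha)}.
$$

Failure under $h$ forces $x_h\ge V_\alpha$. Summing over the failing transcripts gives $\delta\le n^{1/(1-\alpha)}e^{-V_\alpha}$.

For the upper bound, run any policy on readings drawn from the adversary's laws $\nu(w)$ in the order-$\beta$ game. Let $\mathbb Q$ now denote this transcript law. For some $h$, the event

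$$
E=\{(w,d)\notin A_h,\ x_h\le V_\beta\}
$$

has $\mathbb Q(E)\ge1/n$. With $L=d\mathbb Q/d\mathbb P_h$, the process $L^\beta e^{-(\beta-1)x_h}$ is a mean-one martingale under $h$. Hölder's inequality gives

$$
1/n\le\mathbb E_h[L\mathbf 1_E]\le\big(e^{V_\beta}\,\mathbb P_h(E)\big)^{(\beta-1)/\beta}.
$$

This proves (13).

For (14), let $|s|\le1/2$ and $0\le t\le1/k_0$. Taylor's theorem in $s$ gives

$$
t^{1+s}-t-st\log t\ \le\ \tfrac12s^2(\log t)^2\max\{t^{1/2},t^{3/2}\}\ \le\ C_0s^2(t\log t-t+1).
$$

The last inequality holds with $C_0=C_0(k_0)$, because the ratio of the two functions of $t$ extends continuously to $t=0$ and $t=1$.

Put $t=Q(y)/K(y)$, average under $K$, and use $\log x\le x-1$. This gives $sD_{1+s}\le(s+C_0s^2)D_1$. The game value is monotone and positively homogeneous in its increments. Hence, for $0<s\le1/2$,

$$
V_{1-s}\ge(1-C_0s)V_1,\qquad V_{1+s}\le(1+C_0s)V_1 .
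$$

Substitute these in (13) with $s=\min\{1/2,\sqrt{(\log n)/V_1}\}$. □

## 8 The constant cannot be improved

Allow no tests, so that $R=0$. If the task is to name $h$, then $\delta=1-1/n$ and $\rho(\sigma)=-c_n\sigma$. If the task is to name a hypothesis other than $h$, then $\delta=1/n$ and $\rho(\sigma)=c_n\sigma$. Thus (9) and both sides of (1) are attained for every $n$.

Both deviations persist when the measurements are informative and the error is small.

**Proposition 8.1 (Sharpness at large radius).** *Fix $\sigma$ and $L>0$. For each choice of sign there are one-reading problems with $R=Lc_n\sigma$ and*

$$
\rho(\sigma)-R=\pm(1+o(1))\,c_n\sigma\qquad(n\to\infty).
$$

*Proof.* Let $\mu_h$ be $a$ times the $h$-th unit vector of $\mathbb R^n$. The task is to report a set of $k<n$ hypotheses containing $h$.

The adversary wins exactly when it can keep $k+1$ hypotheses within its radius. Hence $R$ is the circumradius of the corresponding regular simplex:

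$$
R=a\sqrt{k/(k+1)}.
$$

Choose $a$ so that $R=Lc_n\sigma$.

First take $k=\lceil\log n\rceil$. Under a reading of mean zero, some $h$ is listed with probability at most $k/n$. By the Neyman–Pearson lemma, success under that $h$ is at most $\Phi(\Phi^{-1}(k/n)+a/\sigma)$. Hence

$$
\rho(\sigma)\le a+\sigma\Phi^{-1}(k/n)=R-(1-o(1))c_n\sigma .
$$

Next take $k=n-1$, and omit the hypothesis with the smallest coordinate. Fix $\varepsilon\in(0,1)$ and put $b=(1-\varepsilon)c_n$. The error is at most

$$
\Phi(-b-a/\sigma)+\Phi(b)^{n-1}.
$$

For large $n$ the second term is at most $\exp(-n^\varepsilon)$, whereas the first decays only polynomially in $n$. Thus $\rho(\sigma)\ge R+(1-\varepsilon-o(1))c_n\sigma$, and $\varepsilon$ is arbitrary.

In both cases Theorem 5.2 supplies the matching inequality. □

## 9 Conclusions and open boundaries

For deterministic plants with Gaussian sensors, one deterministic quantity governs optimal diagnosis at every noise level. It is the disturbance radius that a closed-loop policy can tolerate. The correspondence survives irreversible choices, changing responses, depleted resources, and stepwise convex model error. Its precision is $\Phi^{-1}(1-1/n)$ standard deviations, which is about $0.674$ for the four-state motor of [4].

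Three limits remain. Recursion (7) has $n$ continuous coordinates, and we give no efficient general algorithm for it. The bounds are additive on the normal-quantile scale, so they do not determine very small errors within a constant factor. Finally, the sets in Section 6 constrain each step separately. Uncertain parameters shared across steps must be included in $H$, where they count toward $n$.

## A Where the assumptions are needed

For $n=2$ the constant $c_2$ is zero, so Theorem 5.2 says that $\rho\equiv R$. Each example below violates this after one assumption is removed.

**Access that depends on readings.** Let a single first test have mean zero under both hypotheses. Permit one further test, with means $\pm1$, only if $|y_1|<1$. Optimal success is then $\frac12+2(\Phi(1/\sigma)-\frac12)^2$. The function $\rho$ is positive and tends to zero as $\sigma\to\infty$, so it is not constant. A policy may react to readings, but $\mathcal W$ may not.

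**Noise that depends on the hypothesis.** Give two hypotheses equal means and different variances. Then $R=0$, while repeated readings drive the error to zero. Process noise passing through different dynamics can cause the same failure. This is the Gaussian form of the leakage described in [4, §12.1].

**Non-Gaussian additive noise.** Take $N$ readings with mean $0$ or $N^{-3/4}$ and independent noise uniform on $[-1,1]$. Then $R=N^{-1/4}/2$ tends to zero, but so does the optimal error $\frac12(1-N^{-3/4}/2)^N$. Other noise laws need a different price for the adversary, as in Section 7.
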